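# The Predictive Arms Race

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether crime prediction has value when offenders know at least as much as the enforcer, who learns only from the crimes she detects. Crime opportunities follow an arbitrary stationary process of finite rate over finitely many neighborhoods, and enforcement costs are linear. The enforcer can guarantee a saving over full enforcement if and only if the opportunities do not contain independent Poisson streams with rates equal to these costs. If an opportunity can be reused until detection, the guaranteed saving is exactly a Hellinger-type distance from such streams, and one policy that requires no knowledge of the process attains it as discounting vanishes. If an opportunity can be used only once, the same distance yields upper and lower bounds. In the two-state model of Che, Kim, and Mierendorff, we find the exact worst equilibrium loss over all information structures in which offenders cannot foresee the future. It is attained when offenders share the enforcer's data. Contrary to their Proposition 8, prediction then remains strictly valuable over an explicit range of costs.

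**Keywords:** Predictive enforcement, inspection game, informational robustness, stochastic domination, Hellinger distance

## 1 Introduction

Police departments, building inspectors, and fraud units decide where to look by forecasting violations from the ones they have already found. This practice meets two objections. The first is that the data are selected, since an agency finds crime only where it looks (Lum and Isaac (2016); Ensign et al. (2018)). The second is that offenders can forecast too. Crime maps are public, patrols are visible, and a rule that reacts to data can be anticipated and manipulated.

Che, Kim, and Mierendorff (2023), henceforth CKM, study both objections in a model of one neighborhood whose crime condition follows a hidden two-state Markov chain. They show that optimally used prediction can be valuable against uninformed offenders. They then consider an "arms race" in which offenders acquire the data held by the policymaker (PM). Their Proposition 8 asserts that her loss is then the same as if she had no data. The revised paper, Che, Kim, and Mierendorff (2026), lists this among its four main findings. On this view, prediction is useful only while it is secret.

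In this paper, we determine when prediction survives the arms race. We allow any finite number of neighborhoods and any stationary process of crime opportunities with a finite rate, including dependence across places and displacement of crime. As in CKM, costs are linear and undetected crimes leave no record. Offenders may know everything the PM knows, may foresee future opportunities, and may coordinate against her. We measure her saving relative to full enforcement. When crime is frequent enough to justify enforcement, this saving is the value of prediction.

Our first result shows that the answer depends on a property of the crime process. Say that crime can be *camouflaged* if offenders can pick, from their opportunities, independent Poisson streams whose rates equal the costs of enforcement. If they can, there is an equilibrium in which the PM saves nothing. If they cannot, she saves a positive amount in every equilibrium, whatever offenders know. That amount is at least a Hellinger-type distance from camouflage. The distance is exactly the guaranteed saving when opportunities can be reused until detection, and it gives two-sided bounds when they cannot (Theorem 1).

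The criterion is explicit when opportunities come in independent outbreaks, as in the self-exciting model behind PredPol. The guaranteed saving is positive exactly when the cost of policing some group of neighborhoods exceeds the rate at which outbreaks reach that group (Proposition 1). Moreover, a patient PM does not need to know the process. One policy, which depends only on her costs, secures the Hellinger distance in every environment as discounting vanishes (Theorem 2).

We then solve the arms race exactly in CKM's model, with single-use opportunities and offenders who cannot foresee the future (Theorem 3). Public data are the worst case for the PM: selfish offenders who share her belief do exactly as much damage as an adversary who observes the state and maximizes her loss. Yet when crime is frequent enough to justify enforcement, prediction has value against these offenders whenever it has value against offenders who always offend. For a patient PM in a persistent world, the worst loss approaches the loss under full information (Proposition 2). CKM's Proposition 8 therefore fails, and we identify the step at which its proof does.

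**Related Literature.** The closest work is CKM, which builds on Keller, Rady, and Cripps (2005). We take the detection technology, the payoffs, and the question from them. Dilmé and Garrett (2019) and Varas, Marinovic, and Skrzypacz (2020) study other dynamic inspection problems, and Ichihashi (2023) studies the design of the enforcer's information. Bounding outcomes across information structures follows the approach of Bergemann and Morris (2013). Our zero-sum problem resembles the Markov games with one-sided information of Renault (2006) and Cardaliaguet et al. (2016), with the difference that the uninformed player pays to observe.

Several tools come from elsewhere. Inferring missed violations from detected ones goes back at least to Wald and Wolfowitz (1945), and Derman, Johns, and Lieberman (1959) analyze inspection plans against arbitrary sequences of defects. Square-root inspection rates and error bounds appear in the "apple tasting" problem of Helmbold, Littlestone, and Long (2000). Theorem 2 uses the aggregation method of Vovk (1990). Liggett and Steif (2006) study when a dependent process dominates an independent one, and Broman (2007) finds the largest Poisson process dominated by a two-state Markov-modulated one. Our contribution is to show that such domination decides the arms race, and to find the value of prediction when domination fails.

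## 2 Preliminaries

### 2.1 Setup

Time is continuous, $t\ge0$, and there are neighborhoods $i=1,\dots,N$.

**Opportunities.** A crime opportunity is a date $\tau_n$ together with a nonempty set $A_n$ of neighborhoods in which it can be used. The process $\Xi=(\tau_n,A_n)_n$ has distinct dates $0<\tau_1<\tau_2<\cdots$ and a finite mean rate. It is *stationary*: the opportunities after any date, with the clock reset, have the same law as $\Xi$.

**Enforcement.** The PM chooses $y_{it}\in[0,1]$ at flow cost $c_iy_{it}$, where $c_i>0$. Let $c:=\sum_ic_i$. A crime attempted in $i$ at $t$ is detected, and its harm prevented, with probability $y_{it}$. Each attempt is decided by a fresh independent lottery. An undetected crime costs 1 and is never observed. A *policy* makes $y_t$ a measurable function of $t$, the dates and places of detections before $t$, and a random seed independent of $\Xi$.

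**Offenders.** We consider two technologies. *Single-use* opportunities allow one attempt, as in CKM. *Reusable* opportunities allow repeated attempts at the same date until one is detected, like a stolen card that works until it is blocked. Offenders decide whether and where to make each attempt. Their decisions may depend on anything except the lotteries not yet drawn, including the whole path of $\Xi$ and the PM's policy and seed.

**PM's payoff.** Let $r>0$ and $w(t):=re^{-rt}$. The PM's normalized *loss* is

$$\mathbb E\Big[\int_0^\infty w(t)\sum_ic_iy_{it}\,dt+\sum_{\text{undetected crimes at dates }t}w(t)\Big].\tag{1}$$

Full enforcement has loss $c$. The PM's *saving* is $c$ minus her loss.

**The changing world.** CKM's model has $N=1$ and single-use opportunities. A hidden state $\omega_t$ moves from $L$ to $H$ at rate $\rho_L>0$ and back at rate $\rho_H>0$. Opportunities arrive at rate $\lambda>c$ in state $H$ and never in state $L$. Write

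$$\alpha:=\rho_L+\rho_H,\qquad \pi_0:=\rho_L/\alpha,\qquad h(p):=\rho_L-\alpha p.$$

The stationary probability of $H$ is $\pi_0$. Let $\pi_1\in(0,\pi_0)$ be the root in $(0,1)$ of $h(p)-\lambda p(1-p)$. This expression is positive on $[0,\pi_1)$ and negative on $(\pi_1,1]$.

### 2.2 Guarantees and benchmarks

**Guaranteed saving.** A policy *guarantees* the infimum of its saving over all offender strategies. Let $G$ be the supremum of this guarantee over policies with single-use opportunities, and let $G^R$ be its counterpart with reusable ones. Clearly $G\ge G^R\ge0$.

**Equilibrium.** An *information structure* specifies what offenders observe. As in CKM, an attempt against enforcement $y$ yields an expected payoff proportional to $\hat y-y$, where $\hat y\in(0,1)$. In an equilibrium, each offender acts optimally given his information, and the PM's policy minimizes her loss given their strategies. Since she can deviate to any policy, her equilibrium saving is at least her guaranteed saving. This bound requires no commitment and holds for any offender preferences.

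**Non-predictive enforcement.** Suppose offenders can generate crime at a constant mean rate $c_i$ in every neighborhood $i$. For $N=1$, this says that opportunities arrive at mean rate at least $c$. Against such offenders, every policy that ignores the data has loss $c$, and $y\equiv\hat y$ completes the usual equilibrium of the inspection game. The saving is then the value of prediction. In the changing world, the non-predictive equilibrium loss is $\min\{c,\lambda\pi_0\}$.

## 3 General Crime Processes

### 3.1 The value of prediction

A *selection* $D=(t_k,i_k)_k$ is a random subset of the opportunities, each assigned to one neighborhood in which it can be used. It may depend on all of $\Xi$ and on additional randomness. Each opportunity yields at most one detection, so the PM's record of detections is always a selection.

Let $D_{<t}$ be the part of $D$ before $t$. Define measures $\nu$ and $\nu_i$ on pairs (date, past record) by

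$$\int f\,d\nu=\mathbb E\int_0^\infty f(t,D_{<t})\,dt,\qquad \int f\,d\nu_i=\mathbb E\sum_{k:\,i_k=i}f(t_k,D_{<t_k}).\tag{2}$$

Write $\nu_i=m_i\nu+\nu_i^s$, with $\nu_i^s$ singular to $\nu$. The *hazard rate* $m_{it}=m_i(t,D_{<t})$ is the rate at which an observer of the past of $D$ expects its next point in $i$. The **Poisson deficit** is

$$\Delta:=\inf_D\Delta(D),\qquad \Delta(D):=\mathbb E\int_0^\infty w(t)\sum_i\Big[\big(\sqrt{c_i}-\sqrt{m_{it}}\big)^+\Big]^2dt.\tag{3}$$

It is a one-sided squared Hellinger distance between hazard rates. Crime *can be camouflaged* if some selection consists of independent Poisson processes with rates $c_1,\dots,c_N$.

**Theorem 1.** *For every opportunity process and every $r>0$, the infimum in (3) is attained, and the following hold.*

*(i) With reusable opportunities, $G^R=\Delta$.*

*(ii) With single-use opportunities, $\Delta\le G\le2\sqrt{c\Delta}-\Delta$.*

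*(iii) $\Delta=0$ if and only if crime can be camouflaged. If it can, some information structure has an equilibrium with loss $c$. If it cannot, the loss is at most $c-\Delta<c$ in every equilibrium of every information structure.*

*Proof.* See Appendix A. □

The difficulty is that the PM's loss comes from crimes she never sees, while offenders control the data she does see. The way around it is to express her loss through her own record. Let $b_i:=(1-y_i)/y_i$ be the odds of missing a crime, and let $\varphi_i(b):=c_ib/(1+b)$ be the enforcement cost saved, with $\varphi_i(\infty)=c_i$. The *score* of a rule $b$ on a record $D$ is

$$S(b,D):=\int_0^\infty w(t)\sum_i\varphi_i\big(b_i(t,D_{<t})\big)dt-\sum_kw(t_k)\,b_{i_k}(t_k,D_{<t_k}).\tag{4}$$

**Lemma 1.** *Suppose enforcement is almost surely positive wherever an attempt is made. Under either technology and any offender strategy, the saving equals $\mathbb E\,S(b,D)$, where $D$ is the record of detections.*

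*Proof.* Conditional on everything that precedes its lottery, an attempt is missed with probability $1-y$ and detected with probability $y$. Since $1-y=by$, its expected harm equals $b$ times its probability of detection. Sum over attempts with weights $w$, and substitute into (1). □

Relaxing enforcement is therefore a bet that no detection is about to occur. The bet earns $\varphi_i(b)$ per unit of time and pays out $b$ at a detection. If detections have hazard rate $m$, the best bet yields

$$\max_{b\in[0,\infty]}\{\varphi_i(b)-mb\}=\Big[\big(\sqrt{c_i}-\sqrt m\big)^+\Big]^2,\quad\text{attained at }y=\min\{1,\sqrt{m/c_i}\},\tag{5}$$

with the convention $0\cdot\infty=0$. So the best bet makes enforcement proportional to the square root of the forecast of *detected* crime, up to capacity. The forecast needs no correction for selection. Offenders can distort the record, but they cannot create a detection without an opportunity. They can neutralize every bet only by keeping each hazard rate at or above its cost.

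### 3.2 When can crime be camouflaged?

Say that opportunities come in *independent outbreaks* if outbreaks start at the points of a Poisson process on $\mathbb R$ of rate $\gamma$, and they bring i.i.d. collections of opportunities of finite mean size, dated relative to their starts. Stationary subcritical linear Hawkes processes have this form (Hawkes and Oakes (1974)). For a set $I$ of neighborhoods, let

$$\kappa(I):=\gamma\cdot\Pr[\text{an outbreak brings an opportunity usable somewhere in }I].$$

**Proposition 1.** *(i) With independent outbreaks, crime can be camouflaged if and only if $\sum_{i\in I}c_i\le\kappa(I)$ for every $I$.*

*(ii) In the changing world, crime can be camouflaged if and only if $c\le\lambda\pi_1$.*

*Proof.* See Appendix B. The threshold in (ii) is that of Broman (2007). □

Suppose opportunities in one neighborhood follow the self-exciting model of Mohler et al. (2015), with mean rate at least $c$. Then prediction survives the arms race exactly when $c$ exceeds the background rate. Aftershocks do not help offenders reach camouflage, however numerous they are.

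Dependence across places helps the PM. Suppose every outbreak brings opportunities to each of two neighborhoods, and $c_1=c_2=2\gamma/3$. Each neighborhood alone could be camouflaged, but the pair cannot.

### 3.3 Enforcement without a model

The policies in Theorem 1 are tailored to the law of $\Xi$. A patient PM does not need to know this law. Write $\Delta_r$ for the deficit at discount rate $r$, and let $\Delta_0:=\sup_{r>0}\Delta_r$.

**Theorem 2.** *There is a policy, depending only on $c_1,\dots,c_N$, with the following property. For every opportunity process, both $\Delta_r$ and the saving that this policy guarantees with reusable opportunities converge to $\Delta_0$ as $r\to0$. With single-use opportunities, it guarantees at least as much.*

*Proof.* See Appendix C. □

The limit is positive unless crime can be camouflaged. The speed of convergence may depend on the process, but it is uniform over offender strategies.

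Comparing enforcement rules is usually hard because each rule would have generated different data and different behavior. Here the bound on a rule's expected score holds on *every* selection, including a record generated by another rule. The PM can therefore score all candidate rules on the one record she has.

## 4 The Changing World

We now solve CKM's model exactly. In this section $L(p)$ denotes a total discounted loss from prior $p$, so that the normalized loss is $rL(p)$.

### 4.1 The worst equilibrium

Offenders have *no foresight* if their decisions use only what has happened so far. This may include the path of the state and everything the PM knows. Formally, play is adapted to a filtration in which $\omega$ remains Markov with the given rates, crimes arrive at rate $\lambda x_t1_{\{\omega_t=H\}}$ for a predictable $x_t\in[0,1]$, and each is detected with probability $y_t$.

Data are *public* if offenders observe past detections and past enforcement, so that they share the PM's belief $p$. If they offend with probability $x(p)$, the expected crime rate is $\mu(p)=\lambda px(p)$. By Bayes' rule (CKM, equation (1)), the belief jumps to 1 at a detection and otherwise follows

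$$\dot p=h(p)-y(1-p)\mu(p).\tag{6}$$

The case $c\le\lambda\pi_1$ is immediate. With $\mu(p)=\min\{\lambda p,c\}$, no policy takes the belief from $\pi_0$ below $c/\lambda$. Every policy then has normalized loss $c$, and $y\equiv\hat y$ completes an equilibrium. No equilibrium is worse, since full enforcement is always available. We therefore assume $\lambda\pi_1<c<\lambda$.

The PM's HJB equation can be written as

$$rL=\mu+hL'+\min_{y\in[0,1]}y\,(c-\mu J),\qquad J(p):=1+L(p)+(1-p)L'(p)-L(1).\tag{7}$$

Here $J$ is the worth of a detection: one unit of harm prevented, plus the value of the information that enforcement produces.

A *smooth Markov equilibrium* is a pair $(x,y)$ for which (6) is well defined, (7) has a $C^1$ solution with minimizer $y(p)$, and $x(p)$ is a best response to $y(p)$. In such an equilibrium $\mu J>c$ is impossible, because it implies $y=1$ and hence $x=0$. If $\mu J<c$, then $y=0$ and $x=1$. Consequently,

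$$rL=\mu+hL',\qquad \mu(p)=\begin{cases}\lambda p&\text{if }\lambda pJ(p)\le c,\\ c/J(p)&\text{otherwise.}\end{cases}\tag{8}$$

We solve (8) in terms of the time $a$ since the last detection. Let $\theta:=r+\alpha$, and for $\delta_0\in(0,\lambda/\theta]$ consider

$$\dot p=h(p)-\frac{c(1-p)}{J^2},\qquad \dot J=\theta(1-p)\delta,\qquad \dot\delta=\theta\delta,\qquad p_0=J_0=1.\tag{9}$$

Choose $\delta_0$ so that the minimum of $\lambda p_aJ_a$, over the ages at which $\theta\delta_a\le\lambda$, equals $c$. Let $\hat a$ be the first age at which this minimum is attained, and set

$$\hat p:=p_{\hat a},\qquad z:=\frac{h(\hat p)^+}{\lambda\hat p(1-\hat p)}.$$

The **fading policy** sets $y=1/J_a$ for $a<\hat a$ and $y=z$ for $a\ge\hat a$.

**Theorem 3.** *Consider the changing world with $\lambda\pi_1<c<\lambda$ and offenders without foresight. The required $\delta_0$ exists, and $\hat p<c/\lambda$. Equation (8) has exactly one $C^1$ solution $L$ on $[0,1]$. It is concave, and $\mu(p)=\lambda p$ if and only if $p\le\hat p$. Moreover:*

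*(i) From any prior $p$, a policy that follows the fading policy after the first detection has total loss at most $L(p)$ against every offender strategy.*

*(ii) With public data, the following is a smooth Markov equilibrium, and the PM's strategy is optimal among all policies:*

$$x(p)=\begin{cases}c/(\lambda pJ(p))&p>\hat p\\ 1&p\le\hat p,\end{cases}\qquad y(p)=\begin{cases}\hat y&p>\hat p\\ \min\{\hat y,z\}&p=\hat p\\ 0&p<\hat p.\end{cases}$$

*Its loss, like that of every smooth Markov equilibrium, is $L$. Hence $L(p)$ is the highest equilibrium loss over all information structures without foresight.*

*(iii) $rL(\pi_0)<\min\{c,\lambda\pi_0\}$ if and only if $\hat p<\pi_0$. This holds whenever $c\le\lambda\pi_0$.*

*Proof.* See Appendix D. □

The worst loss does not depend on the offenders' threshold $\hat y$. An adversary would raise the crime rate until the PM is just willing to enforce, or until opportunities run out. The equilibrium condition for selfish offenders stops at the same point.

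Unlike CKM's optimal policy against a fixed crime level, the fading policy has no phase of sustained full enforcement. Enforcement starts at 1 after a detection, declines smoothly, and finally drops to a floor. During the decline $y=\mu/c$, so the anticipated detection rate is $m=\mu y=cy^2$. This is the square-root rule (5) again.

### 4.2 Comparison with benchmarks

CKM's Proposition 8 proposes the crime rate $\mu(p)=\min\{\lambda p,c\}$, with no enforcement below $c/\lambda$, and obtains the non-predictive loss. By Theorem 3, this is not an equilibrium when $\lambda\pi_1<c\le\lambda\pi_0$. Since part (i) holds against every strategy without foresight, it does not matter whether offenders observe the PM's deviation.

The proof in their Appendix D replaces loss minimization with maximization of intercepted crime net of costs. It does so by extending their Lemma 1, which relies on total crime being independent of the policy. That independence fails once $x$ depends on $p$. The proposed crime rate is concave in the belief, so information *reduces* expected crime. Enforcing below $c/\lambda$ produces such information.

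In the equilibrium of Theorem 3, the crime rate is strictly below $\min\{\lambda p,c\}$ at every $p\in(\hat p,1)$. The deterrence benefit of exploration that CKM identify thus survives symmetric information. For $c\le\lambda\pi_0$, prediction can be rendered worthless only if $c\le\lambda\pi_1$. This is CKM's Case 2 with $x=1$, where prediction is also worthless against offenders who always offend.

The surviving value can be large. If the state were public, the PM would lose $c$ in state $H$ and nothing in state $L$, or $c\pi_0$ on average.

**Proposition 2.** *In the changing world with prior $\pi_0$, some policy has normalized loss at most*

$$c\pi_0+4\sqrt{c\,(r+\rho_L)}$$

*against every offender strategy, even with foresight and reusable opportunities.*

*Proof.* See Appendix E. □

Against offenders who always offend, the expected flow loss in state $H$ is at least $c$ under any policy, so $rL(\pi_0)\ge c\pi_0$. Hence $rL(\pi_0)\to c\pi_0$ as $r$, $\rho_L$, and $\rho_H$ vanish with $\pi_0$ fixed. In this limit, prediction retains its entire full-information value.

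## 5 Conclusion

Prediction can be valuable without an informational advantage. To neutralize it, offenders must keep crime looking like a Poisson process at the PM's break-even rate, and they cannot do so if their opportunities are too clustered. The Poisson deficit measures this limitation, and a patient PM can exploit it without knowing the crime process or what offenders know. For single-use opportunities, we have found the exact value only in the two-state model without foresight. In general we have bounded it and determined when it vanishes. An exact formula for that case remains open.

## References

Bergemann, D., and S. Morris (2013): "Robust predictions in games with incomplete information," *Econometrica*, 81(4), 1251–1308.

Brémaud, P. (1981): *Point Processes and Queues: Martingale Dynamics*. Springer.

Broman, E. I. (2007): "Stochastic domination for a hidden Markov chain with applications to the contact process in a randomly evolving environment," *Annals of Probability*, 35(6), 2263–2293.

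Cardaliaguet, P., C. Rainer, D. Rosenberg, and N. Vieille (2016): "Markov games with frequent actions and incomplete information: The limit case," *Mathematics of Operations Research*, 41(1), 49–71.

Che, Y.-K., J. Kim, and K. Mierendorff (2023): "Predictive Enforcement," working paper, December 17.

——— (2026): "Data-Driven Monitoring and Deterrence in a Changing Environment," arXiv:2405.04764, version of May 15.

Derman, C., M. V. Johns, and G. J. Lieberman (1959): "Continuous sampling procedures without control," *Annals of Mathematical Statistics*, 30(4), 1175–1191.

Dilmé, F., and D. F. Garrett (2019): "Residual deterrence," *Journal of the European Economic Association*, 17(5), 1654–1686.

Ensign, D., S. A. Friedler, S. Neville, C. Scheidegger, and S. Venkatasubramanian (2018): "Runaway feedback loops in predictive policing," in *Conference on Fairness, Accountability and Transparency*, pp. 160–171.

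Fan, K. (1953): "Minimax theorems," *Proceedings of the National Academy of Sciences*, 39(1), 42–47.

Hawkes, A. G., and D. Oakes (1974): "A cluster process representation of a self-exciting process," *Journal of Applied Probability*, 11(3), 493–503.

Helmbold, D. P., N. Littlestone, and P. M. Long (2000): "Apple tasting," *Information and Computation*, 161(2), 85–139.

Ichihashi, S. (2023): "Information and Policing," SSRN 4235420.

Keller, G., S. Rady, and M. Cripps (2005): "Strategic experimentation with exponential bandits," *Econometrica*, 73(1), 39–68.

Liggett, T. M., and J. E. Steif (2006): "Stochastic domination: The contact process, Ising models and FKG measures," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 42(2), 223–243.

Lum, K., and W. Isaac (2016): "To predict and serve?," *Significance*, 13(5), 14–19.

Mohler, G. O., M. B. Short, S. Malinowski, M. Johnson, G. E. Tita, A. L. Bertozzi, and P. J. Brantingham (2015): "Randomized controlled field trials of predictive policing," *Journal of the American Statistical Association*, 110(512), 1399–1411.

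Renault, J. (2006): "The value of Markov chain games with lack of information on one side," *Mathematics of Operations Research*, 31(3), 490–512.

Varas, F., I. Marinovic, and A. Skrzypacz (2020): "Random inspections and periodic reviews: Optimal dynamic monitoring," *Review of Economic Studies*, 87(6), 2893–2937.

Vovk, V. (1990): "Aggregating strategies," in *Proceedings of the Third Annual Workshop on Computational Learning Theory*.

Wald, A., and J. Wolfowitz (1945): "Sampling inspection plans for continuous production which insure a prescribed limit on the outgoing quality," *Annals of Mathematical Statistics*, 16(1), 30–49.

## A Proof of Theorem 1

### A.1 Preliminary results

Let $\mathcal X$ be the set of pairs consisting of a date $t$ and a finite record $(t_1,i_1,\dots,t_k,i_k)$ with $0\le t_1\le\dots\le t_k\le t$. It is a countable disjoint union of closed subsets of Euclidean spaces. Let $\mathcal B$ be the convex set of continuous, compactly supported rules $b:\mathcal X\to[0,\infty)^N$. Each such rule vanishes after some date and after some number of detections.

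**Lemma 2.** *For every selection $D$ and measurable $b:\mathcal X\to[0,\infty]^N$, we have $\mathbb E\,S(b,D)\le\Delta(D)$. Also, $\sup_{b\in\mathcal B}\mathbb E\,S(b,D)=\Delta(D)$.*

*Proof.* By (2) and (4),

$$\mathbb E\,S(b,D)=\sum_i\int w\,[\varphi_i(b_i)-m_ib_i]\,d\nu-\sum_i\int w\,b_i\,d\nu_i^s,$$

so the inequality follows from (5).

For the second claim, take the maximizer $b_i=(\sqrt{c_i/m_i}-1)^+$, truncate it at $n$, and set it to zero on a $\nu$-null set carrying $\nu_i^s$. By monotone convergence, the expected score tends to $\Delta(D)$ as $n\to\infty$. The measure $w\cdot(\nu+\sum_i\nu_i)$ is finite because $\Xi$ has a finite rate. Each bounded rule is therefore an $L^1$ limit, under this measure, of rules in $\mathcal B$. Since $\varphi_i$ is Lipschitz, the expected scores converge. □

**Lemma 3.** $\displaystyle\sup_{b\in\mathcal B}\min_D\mathbb E\,S(b,D)=\min_D\Delta(D)$.

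*Proof.* View $\Xi$ as a random element of the compact metrizable space of nondecreasing sequences in $[0,\infty]$ with marks. Pad a finite sequence with $\tau_n=\infty$ and $A_n=\emptyset$. Encode a selection by labels $\ell_n\in A_n\cup\{0\}$, where 0 means "not selected." The set $\mathcal P$ of laws of $(\Xi,\ell)$ with the given first marginal is convex and weakly compact.

Fix $b\in\mathcal B$. The score is bounded, because $b$ vanishes after finitely many detections. Suppose $b$ vanishes after date $T$. Near any $(\Xi,\ell)$ with $\tau_n>T$, the score depends only on the first $n$ coordinates, and does so continuously. Since $\tau_n\to\infty$ almost surely, the score is almost surely continuous under every law in $\mathcal P$. Thus $\mathbb E\,S(b,D)$ is continuous and affine on $\mathcal P$. It is concave in $b$.

By the minimax theorem of Fan (1953), supremum and minimum may be interchanged for a function that is continuous and convex in a variable ranging over a compact convex set, and concave in a variable ranging over a convex set. Lemma 2 now gives the result. The minimum of $\Delta(D)$ is attained because it is a supremum of continuous functions on $\mathcal P$. □

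**Lemma 4.** *If some selection has $m_i\ge c_i$ $\nu$-almost everywhere for all $i$, then crime can be camouflaged.*

*Proof.* Choose a $\nu$-null set that carries every $\nu_i^s$ and outside which $c_i\le m_i<\infty$. Let $\chi_i=0$ on this set and $\chi_i=c_i/m_i$ elsewhere, so that $\chi_i\nu_i=c_i\nu$. Retain the $k$th point of $D$ if $U_k<\chi_{i_k}(t_k,D_{<t_k})$, where the $U_k$ are independent uniform variables.

Let $f_t\ge0$ be any measurable function of $t$ and the points retained before $t$. Then

$$\mathbb E\sum_{k\text{ retained},\ i_k=i}f_{t_k}=\mathbb E\sum_{k:\,i_k=i}f_{t_k}\,\chi_i(t_k,D_{<t_k})=c_i\,\mathbb E\int_0^\infty f_t\,dt.$$

The first equality holds because $U_k$ is independent of $D$ and $U_1,\dots,U_{k-1}$. The second follows from (2), because $f_t$ is a function of $(t,D_{<t})$ once the $U$'s are fixed.

The retained streams thus have constant intensities $c_i$ with respect to their joint history, and no simultaneous points. By Watanabe's theorem (Brémaud (1981), Chapter II), such streams are independent Poisson processes. □

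### A.2 Completing the proof

By Lemma 3, some selection $D^*$ attains $\Delta$. We take it to be independent of the PM's seed and of the lotteries.

*Part (i).* Under any offender strategy the record is a selection. By Lemmas 1 and 3, rules in $\mathcal B$ guarantee savings arbitrarily close to $\Delta$. Hence $G^R\ge\Delta$.

Conversely, let offenders use exactly the opportunities in $D^*$, in the assigned places, repeating each until detection. If with positive probability they meet $y=0$, the loss is infinite. Otherwise the record is $D^*$. Lemmas 1 and 2, applied conditionally on the seed, then bound the saving by $\Delta$.

*Part (ii).* We have $G\ge G^R=\Delta$. For the upper bound, let offenders attempt each crime in $D^*$ once, and number the lotteries in the order of these attempts. The saving is

$$\mathbb E\Big[\int_0^\infty w(t)\sum_ic_i(1-y_{it})\,dt-\sum_kw(t_k)(1-y_{i_kt_k})\Big].\tag{10}$$

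Given the seed and the lotteries, $y_t$ is a function of $(t,D^*_{<t})$. By (2), expression (10) is therefore at most $\sum_i\int w\,(c_i-m_i)^+d\nu$. With $s_i:=(\sqrt{c_i}-\sqrt{m_i})^+$, we have $(c_i-m_i)^+=2\sqrt{c_i}\,s_i-s_i^2$. Since $w\nu$ is a probability measure and $\sum_i\int ws_i^2\,d\nu=\Delta$, the Cauchy–Schwarz inequality gives the bound $2\sqrt{c\Delta}-\Delta$.

*Part (iii).* Independent Poisson streams with rates $c_i$ have $\nu_i=c_i\nu$, so camouflage implies $\Delta=0$. If $\Delta=0$, Lemma 4 applies to $D^*$.

Suppose crime can be camouflaged. Tell each offender whether and where the Poisson selection uses his opportunity, and let him act accordingly, making at most one attempt. Since $\nu_i=c_i\nu$, expression (10) is zero for every policy. Hence $y\equiv\hat y$ is optimal. It leaves all offenders indifferent, so this is an equilibrium with loss $c$. The last claim follows from (i) and (ii), since equilibrium savings are at least guaranteed savings. □

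## B Proof of Proposition 1

Camouflage implies that, for every set $I$ and every $T$,

$$\Pr[\text{no opportunity usable in }I\text{ during }(0,T]]\le\exp\Big(-T\sum_{i\in I}c_i\Big).\tag{11}$$

*Part (i).* Let $C_I$ be the set of relative dates of an outbreak's opportunities usable in $I$. The left side of (11) equals $\exp(-\gamma\,\mathbb E\,\mathrm{Leb}((0,T]-C_I))$. The ratio $\mathrm{Leb}((0,T]-C_I)/T$ is at most $|C_I|$ and tends to $1_{\{C_I\ne\emptyset\}}$. By dominated convergence, the left side is $\exp(-\kappa(I)T+o(T))$. This proves necessity.

For sufficiency, let $R$ be the set of neighborhoods in which some opportunity of an outbreak is usable. Consider a supply $\gamma\Pr[R=R']$ for each set $R'$, which can be shipped to any $i\in R'$, and a demand $c_i$ at each $i$. By the max-flow min-cut theorem, the demands can be met exactly when the stated inequalities hold. We can thus assign each outbreak independently to at most one neighborhood in its $R$, so that outbreaks assigned to $i$ start at rate $c_i$. From each of these, select the first opportunity usable in $i$. Independent marking and displacement of a stationary Poisson process yield independent Poisson processes with the required rates.

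*Part (ii).* The selection $D=\Xi$ has hazard rate $\lambda p_t$. Here $p_t$ starts at $\pi_0$, jumps to 1 at each opportunity, and otherwise follows $\dot p=h(p)-\lambda p(1-p)$. Hence $p_t>\pi_1$, and Lemma 4 applies if $c\le\lambda\pi_1$. Along the path without opportunities, $p_t\to\pi_1$. The left side of (11) is therefore $\exp(-\lambda\pi_1T+o(T))$, which gives the converse. □

## C Proof of Theorem 2

Let $S_s$ be the score (4) at discount rate $s$. Let $W_T(b,D)$ be the undiscounted score up to date $T$, obtained by replacing $w$ with $1_{[0,T]}$.

**Step 1: Each rule in $\mathcal B$ yields a rule that earns its guarantee per unit of time.**

Fix $\beta\in\mathcal B$ and $s>0$, and let $g:=\min_D\mathbb E\,S_s(\beta,D)$. Write $D^u$ for the part of $D$ after date $u$, with the clock reset. Define the bounded rule

$$b_t:=\int_0^tse^{-s(t-u)}\,\beta\big(t-u,D^u_{<t-u}\big)\,du.$$

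The weights integrate to less than one, and $\varphi_i$ is concave with $\varphi_i(0)=0$. Jensen's inequality and Fubini's theorem give

$$W_T(b,D)\ge\int_0^TS_s^{T-u}(\beta,D^u)\,du,$$

where $S_s^{T-u}$ is the score truncated at date $T-u$. Truncated scores are uniformly bounded, and truncation matters only for $u$ within a fixed distance of $T$. By stationarity, $D^u$ is a selection from a copy of $\Xi$. Hence $\mathbb E\,W_T(b,D)\ge Tg-O(1)$, uniformly over selections.

**Step 2: A countable family suffices for every $\Xi$.**

The rules in $\mathcal B$ that vanish after date $n$ and after $n$ detections form a separable set in the supremum norm. On this set, $S_s$ is Lipschitz uniformly in $D$. Take a countable dense subset for each $n$, and apply Step 1 with every rational $s>0$. List the resulting rules as $b^1,b^2,\dots$, inserting copies of the zero rule so that $b^1=0$ and every coordinate of $b^j$ is at most $j$. The list does not depend on $\Xi$.

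Let $g_j$ be the guarantee of $b^j$ from Step 1. The deficit is continuous in the discount rate, since $|\Delta_r-\Delta_s|\le c\int_0^\infty|re^{-rt}-se^{-st}|\,dt$. Lemma 3 therefore gives $\sup_jg_j=\Delta_0$.

**Step 3: One rule nearly matches every rule in the list.**

Divide time into consecutive blocks, the $n$th of length $n^2$. In block $n$, let $\eta:=2/(1+n)$, and let $X^j_t$ be the undiscounted score of $b^j$ accumulated in the block before $t$. Let $\langle\cdot\rangle$ denote the average over $j\le n$ with weights proportional to $\exp(\eta X_t^j)$. Define

$$b^*_{it}:=-\frac1\eta\log\big\langle\exp(-\eta b^j_{it})\big\rangle.$$

The function $\xi\mapsto\varphi_i(-\eta^{-1}\log\xi)$ is concave on $[e^{-\eta n},1]$, because $\varphi_i''+\eta\varphi_i'\le0$ on $[0,n]$. Hence $\langle\varphi_i(b^j_{it})\rangle\le\varphi_i(b^*_{it})$.

Consider $Z_t:=\eta^{-1}\log\sum_{j\le n}\exp(\eta X^j_t)$. It starts the block at $\eta^{-1}\log n$ and is at least each $X_t^j$. Between detections it grows at rate $\sum_i\langle\varphi_i(b^j_{it})\rangle\le\sum_i\varphi_i(b^*_{it})$. At a detection in $i$ it falls by exactly $b^*_{it}$. So at every date in the block, the block score of $b^*$ is at least that of each $b^j$ with $j\le n$, minus $\frac{1+n}2\log n$.

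There are $O(T^{1/3})$ blocks by date $T$, so these errors sum to $O(T^{2/3}\log T)$. In the blocks $n<j$, we compare $b^*$ with $b^1=0$ and note that $b^j$ earns at most $c$ per unit of time. Thus, for each $j$,

$$W_T(b^*,D)\ge W_T(b^j,D)-o(T)\quad\text{uniformly over records }D.$$

**Step 4: Discounting.**

Use the policy $y_i=1/(1+b_i^*)$. By Lemma 1 and Fubini's theorem, its saving is $\int_0^\infty r^2e^{-rT}\,\mathbb E\,W_T(b^*,D)\,dT$. By Steps 1 and 3, this is at least $g_j-o(1)$ as $r\to0$, uniformly over offender strategies. The lower limit of its guarantee is therefore at least $\Delta_0$. With reusable opportunities, Theorem 1 bounds the guarantee by $\Delta_r\le\Delta_0$. Both quantities thus converge to $\Delta_0$. □

## D Proof of Theorem 3

Write $q=1-p$, so that $h=\alpha q-\rho_H$.

**Step 1: The required $\delta_0$ exists.**

Along (9) we have $\dot q=\rho_H-\alpha q+cq/J^2$. Hence $q>0$ for $a>0$, and $J\ge1$. Solutions exist for all ages and depend continuously on $\delta_0\in[0,\lambda/\theta]$. For $\delta_0>0$, $J$ is strictly increasing. Let $\bar a$ solve $\theta\delta_{\bar a}=\lambda$, and define $\Psi(\delta_0):=\min_{a\le\bar a}\lambda p_aJ_a$. This function is continuous, and $\Psi(\lambda/\theta)=\lambda>c$.

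For $\delta_0=0$ we have $J\equiv1$ and $\dot p=h(p)-c(1-p)$. This drift is affine in $p$. It is negative at $p=1$, and also at $p=c/\lambda$ because $c/\lambda>\pi_1$. So $p$ falls below $c/\lambda$ in finite time. Since $\bar a\to\infty$ as $\delta_0\to0$, we get $\Psi(\delta_0)<c$ for small $\delta_0>0$.

Hence $\Psi(\delta_0)=c$ for some $\delta_0$. Then $\lambda pJ>c$ before $\hat a>0$, and $\hat p=c/(\lambda J_{\hat a})<c/\lambda$.

**Step 2: We have $\theta\delta_{\hat a}=\lambda(1-zJ_{\hat a})$, $z<1/J_{\hat a}$, and $\dot p<0$ on $[0,\hat a]$.**

Define $z'\in[0,1/J_{\hat a})$ by $\theta\delta_{\hat a}=\lambda(1-z'J_{\hat a})$. At $\hat a$, using $c/J=\lambda p$,

$$\frac{d(pJ)}{da}=Jh-\frac{cq}J+\theta pq\delta=J\,(h-\lambda pqz').$$

This derivative is at most zero, since $\hat a$ is a first hitting time from above. If $z'=0$, it follows that $h(\hat p)\le0$. If $z'>0$, then $\hat a<\bar a$ is an interior minimum and the derivative is zero. In both cases $z'=z$.

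At any zero of $\dot p$ with $a>0$, we have $\ddot p=2cq\dot J/J^3>0$. So once $\dot p$ reaches zero, it is positive thereafter. But $\dot p_0=-\rho_H<0$, and $\dot p_{\hat a}=h-\lambda pq/J\le\lambda pq(z-1/J)<0$. Thus $\dot p<0$ throughout $[0,\hat a]$.

**Step 3: Loss bounds for each state.**

Define $u_a:=u_0+J_a-1$ with $ru_0:=c-\rho_H\delta_0$, and $v_a:=u_a-\delta_a$. For $a\ge\hat a$, hold $u,v,J,\delta$ at their values at $\hat a$. With $y$ given by the fading policy, we claim that

$$ru=cy+\lambda(1-yJ)+\dot u-\rho_H\delta,\qquad rv=cy+\dot v+\rho_L\delta.\tag{12}$$

For $a<\hat a$, the first equation reads

$$ru=c/J+\theta q\delta-\rho_H\delta.\tag{13}$$

It holds at $a=0$, and by (9) both sides have derivative $r\theta q\delta$. At $\hat a$, Step 2 gives $c/J-\theta p\delta=p(\lambda-\theta\delta)=cz$. So (13) becomes $ru=cz+\theta\delta-\rho_H\delta$, which is the first equation for $a\ge\hat a$. In both ranges $\lambda(1-yJ)+\dot\delta=\theta\delta$. The second equation therefore follows by subtracting $r\delta$ from the first.

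**Step 4: A concave $C^1$ solution of (8).**

On $[\hat p,1]$, define $L(p_a):=p_au_a+q_av_a=u_a-q_a\delta_a$. Its derivative in $a$ is $\dot p\,\delta$, so $L'(p_a)=\delta_a$. Hence $L$ is concave there, and $J(p_a)=J_a$. By (13),

$$rL=c/J+(\alpha q-\rho_H)\delta=c/J+hL'.$$

Since $\lambda pJ>c$ for $p>\hat p$, with equality at $\hat p$, this is (8).

For $p\le\hat p$, write $L=C-V$, where $C(p):=\lambda\pi_0/r+\lambda(p-\pi_0)/\theta$ solves $rC=\lambda p+hC'$. At $\hat p$, the values already defined give $rV=hV'$ and $V'=\lambda zJ/\theta$.

If $z=0$, extend $L$ by setting $V\equiv0$. Then $J$ is constant below $\hat p$, so $\lambda pJ<c$ there.

If $z>0$, then $\hat p<\pi_0$. Set $V(p):=V(\hat p)\,(h(\hat p)/h(p))^{r/\alpha}$. This solves $rV=hV'$, pastes smoothly at $\hat p$, and has $V''=\theta V'/h>0$. Moreover,

$$\frac d{dp}\Big(J(p)-\frac c{\lambda p}\Big)=\frac{c/\lambda-p^2(1-p)V''(p)}{p^2}.$$

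The term $p^2(1-p)V''$ equals $\hat pJ(\hat p)=c/\lambda$ at $\hat p$. It is strictly increasing, since its logarithmic derivative is

$$\frac2p-\frac1{1-p}+\frac{2+r/\alpha}{\pi_0-p}>0.$$

Thus $J-c/(\lambda p)$ increases strictly to zero on $(0,\hat p]$, and again $\lambda pJ<c$ below $\hat p$. In both cases $L$ is a concave $C^1$ solution of (8).

**Step 5: Uniqueness.**

The rate $\mu$ in (8) is nonincreasing in $J$. Let $L_1$ and $L_2$ be $C^1$ solutions, and let $p$ maximize $L_1-L_2$. If $p$ is interior, then $L_1'=L_2'$ and $J_1\ge J_2$ at $p$, so $r(L_1-L_2)=\mu_1-\mu_2\le0$. If $p\in\{0,1\}$, then $\mu_1=\mu_2$ and $h\cdot(L_1'-L_2')\le0$, with the same conclusion. Hence $L_1\le L_2$, and symmetry gives equality.

**Step 6: Part (i).**

Suppose first that $p=p_a\ge\hat p$, and start the fading policy at age $a$. Let $Y_t$ equal $u$ in state $H$ and $v$ in state $L$, evaluated at the current age. A detection lowers $Y$ by $J-1$.

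Consider the expected flow loss, plus the expected rate of change of $Y$, minus $rY$. By (12), this is zero in state $L$. In state $H$ it equals

$$cy+\lambda x(1-y)+\dot u-\rho_H\delta-\lambda xy(J-1)-ru=-\lambda(1-x)(1-yJ)\le0.$$

Since $Y$ is bounded, Dynkin's formula bounds the total loss by $\mathbb E\,Y_0=pu_a+(1-p)v_a=L(p)$.

Now let $p<\hat p$. If $z=0$, never enforcing costs at most $C(p)=L(p)$. If $z>0$, do not enforce until the solution of $\dot p=h(p)$ reaches $\hat p$, and then start the fading policy at age $\hat a$. While the PM waits, her expected flow loss is at most $\lambda p_t$, and $rL=\lambda p+hL'$. The total loss is therefore again at most $L(p)$.

**Step 7: Parts (ii) and (iii).**

By Step 2, $J$ is $C^1$ on $[\hat p,1]$, so $\mu$ is Lipschitz. Against the stated $x$, equation (6) thus defines the posterior under every policy. By Dynkin's formula and (8), the total loss of any policy is

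$$L(p)+\mathbb E\int_0^\infty e^{-rt}\,y_t\,\big(c-\mu(p_t)J(p_t)\big)\,dt.$$

The factor $c-\mu J$ is zero on $[\hat p,1]$ and positive below $\hat p$. Hence the stated $y$ is optimal, with loss $L$. Offenders are indifferent above $\hat p$, and $x=1$ is optimal elsewhere because $y\le\hat y$.

The belief is well defined at the cutoff. If $\hat p\le\pi_0$ and $z\le\hat y$, it rests there until a detection. If $z>\hat y$, it crosses upward, and if $\hat p>\pi_0$, it crosses downward. Every smooth Markov equilibrium satisfies (8), so Step 5 and part (i) complete the proof of (ii).

Finally, $h(\pi_0)=0$ gives $rL(\pi_0)=\mu(\pi_0)$. If $\hat p<\pi_0$, this is $c/J(\pi_0)$, which is strictly below both $c$ and $\lambda\pi_0$. If $\hat p\ge\pi_0$, it is $\lambda\pi_0=\min\{c,\lambda\pi_0\}$. Since $\hat p<c/\lambda$, the first case applies whenever $c\le\lambda\pi_0$. □

## E Proof of Proposition 2

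Let $\varepsilon:=\sqrt{(r+\rho_L)/c}$ and $\varphi(b)=cb/(1+b)$. Start the odds at $b=0$, and reset them to zero at each detection. Between detections, let $\dot b=c\varepsilon+\varphi(b)$ until $b$ reaches $1/\varepsilon$, and then hold $b$ constant. The time needed to reach the cap is

$$\sigma=\int_0^{1/\varepsilon}\frac{db}{c\varepsilon+\varphi(b)}\le\frac1c\int_0^{1/\varepsilon}\Big(\frac1{\varepsilon+b}+1\Big)db=\frac{\log(1+\varepsilon^{-2})+\varepsilon^{-1}}c\le\frac2{c\varepsilon},$$

where we used $\log(1+\xi^2)\le\xi$ for $\xi\ge0$.

Integration by parts gives $\sum_kw(t_k)b_{t_k}=\int_0^\infty w\,(\dot b-rb)\,dt$, where $b_{t_k}$ is the value just before the reset. Hence, on every record,

$$S(b,D)=\int_0^\infty w\,[\varphi(b)-\dot b+rb]\,dt\ge-c\varepsilon+\frac c{1+\varepsilon}\int_0^\infty w\,1_{\{b_t=1/\varepsilon\}}\,dt.$$

For $t\ge\sigma$, the odds are at the cap whenever the state has been $L$ throughout $[t-\sigma,t]$. This event has probability $(1-\pi_0)e^{-\rho_L\sigma}$. Since $(r+\rho_L)\sigma\le2\varepsilon$, Lemma 1 shows that the saving is at least

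$$-c\varepsilon+c(1-\pi_0)\frac{e^{-2\varepsilon}}{1+\varepsilon}\ \ge\ -c\varepsilon+c(1-\pi_0)(1-3\varepsilon)\ \ge\ c(1-\pi_0)-4c\varepsilon.$$

The loss is therefore at most $c\pi_0+4\sqrt{c(r+\rho_L)}$. □
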